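\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{informalthm}{Informal Theorem}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\bX}{\mathbf X}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bx}{\mathbf x}
\newcommand{\reg}{\mathbf{Reg}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\ERM}{\mathsf{ERM}}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\En}{\mathbb E}
\DeclareMathOperator{\Maj}{Maj}
\DeclareMathOperator{\poly}{poly}

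\title{One Cover Suffices:\\ A Short Proof of Learnability with Simulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Voitovych, Shetty, Golowich and Rakhlin proved that every VC class can be learned online from arbitrarily dependent covariates, provided that the learner can sample from an approximation of their law. Their proof builds a hierarchy of covers and matches its levels to ranges of the density ratio between nature and the simulator. We give a shorter proof with a single cover. A one-line update learns a prior on the cover from simulated trajectories, and a telescoping product analyzes it. The density ratio then enters only once, through Jensen's inequality. The proof keeps the sample and oracle budgets and applies to every sample size. It also improves the term $d\cdot\KL$ of the regret bound to $\KL$, which matches the known lower bound.
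\end{abstract}

\section{Introduction}

Finite VC dimension makes a class learnable from independent examples~\cite{blumer}. It gives no such guarantee for dependent examples: covariates that follow a binary search force any learner of thresholds to err in half of the rounds, in expectation~\cite{littlestone}. Voitovych, Shetty, Golowich and Rakhlin~\cite{vsgr} showed that a \emph{simulator} removes this obstacle. If the learner can draw unlabeled trajectories from a law that is close to nature's in Kullback--Leibler divergence, then VC dimension again controls the regret.

Their algorithm turns simulated data into finite covers of the class and aggregates the members as experts. The difficulty is the choice of scale. A coarse cover may be inaccurate under the true law, while a fine cover contains too many experts. They therefore use many scales at once, and their analysis selects a scale according to the realized density ratio. It is natural to ask:
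\begin{center}
\emph{Can the theorem be proved with one cover and one change of measure?}
\end{center}

We show that it can. Weighted majority does not need a good expert to have large prior weight. It only needs large total weight on the experts that \emph{agree with it on the realized trajectory}. However fine our cover is, a trajectory of length $T$ splits it into just $T^{O(d)}$ such groups, where $d$ is the VC dimension. This suggests the rule on which the proof rests:
\begin{center}
\emph{For each simulated trajectory, add the same small weight to every group that it creates.}
\end{center}

\paragraph{Notation.} Logarithms are natural, $[n]=\{1,\dots,n\}$, and sequences are in boldface. The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. For weights $w$ on a finite set, $w(A)=\sum_{g\in A}w(g)$. We take $d\ge1$ and $T\ge2$ to exclude degenerate cases, and we make the usual measurability assumptions.

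\section{The Framework and Our Contributions}

We work in the model of~\cite{vsgr}. Nature draws $\bX=(X_1,\dots,X_T)$ from an arbitrary law $P^\star$ on $\cX^T$. In round $t$ the learner sees $X_t$, predicts $\hat Y_t\in\{0,1\}$, and then sees $Y_t$. The class $\cF\subseteq\{0,1\}^{\cX}$ has VC dimension $d$.

\begin{assumption}[Realizable labels]\label{as:labels}
The labels are $Y_t=f^\star(X_t)$ for some $f^\star\in\cF$ chosen before any sampling takes place.
\end{assumption}

The regret against $\cF$ is then the number of mistakes, $\reg=\sum_{t\le T}\ind\{\hat Y_t\ne Y_t\}$.

\begin{assumption}[Simulator]\label{as:sim}
The learner can draw trajectories from a law $P$ on $\cX^T$, independently of each other and of $\bX$.
\end{assumption}

We abbreviate $\KL:=\KL(P^\star\,\|\,P)$. The learner does not know this number. It accesses $\cF$ through a \emph{realizable ERM oracle}: an arbitrary fixed map $\ERM$ that takes a labeled sample and either returns a consistent member of $\cF$ or reports that there is none. Returned functions can be evaluated at any point.

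\paragraph{The main theorem.} Theorem~3.1 of~\cite{vsgr} states that $N$ simulated trajectories and $N^{O(d)}$ oracle calls suffice for
\begin{equation}\label{eq:old}
\En\reg\lesssim d\log T+\frac{dT}{N}+d\cdot\KL+\frac{T}{\log(1+N/T)}\cdot\KL .
\end{equation}
Our contribution is a simpler proof, which gives slightly more.

\begin{informalthm}[Theorem~\ref{thm:main}]
With the same resources, weighted majority over one cover attains~\eqref{eq:old} with $\KL$ in place of $d\cdot\KL$.
\end{informalthm}

The proof quotes two facts: the Sauer--Shelah lemma, and the expected error of a majority of three ERMs on i.i.d.\ data. The original proof uses both as well. Everything else is proved in Appendix~\ref{app:main}. Table~\ref{tab:compare} compares the two arguments.

\begin{table}[ht]
\centering
\small
\begin{tabular}{@{}lll@{}}
\toprule
 & Proof in~\cite{vsgr} & This proof\\
\midrule
Covers & about $\log\log N$ & one\\
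Prior & uniform within each level & learned from the simulator\\
Change of measure & one per level, and one for the tail & one\\
Density ratio estimates & tail bound and $\log^+$ moment bound & Jensen's inequality\\
Regret with unlimited samples & $d\log T+d\cdot\KL$ & $d\log T+\KL$\\
\bottomrule
\end{tabular}
\caption{Ingredients and conclusions of the two proofs.}
\label{tab:compare}
\end{table}

\paragraph{Computationally bounded nature.} The headline application in~\cite{vsgr} is one learner for all processes samplable within a given time bound. We recover it in Section~\ref{sec:bounded}. We do not treat their results on conditional simulators, which concern a stronger oracle. Section~\ref{sec:related} discusses earlier work and the origins of our ingredients.

\section{Learning with a Single Cover}\label{sec:main}

\subsection{One Cover Attains the Regret Bound}

\begin{theorem}\label{thm:main}
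Let $\cF$ have VC dimension $d$, and let $N\ge1$ be an integer. There is an algorithm that draws at most $N$ simulated trajectories and makes at most $N^{O(d)}$ realizable ERM calls such that, under Assumptions~\ref{as:labels} and~\ref{as:sim}, for all $P$, $P^\star$ and $f^\star$,
\[
\En\reg\lesssim d\log T+\frac{dT}{N}+\KL+\frac{T}{\log(1+N/T)}\cdot\KL .
\]
\end{theorem}

This implies~\eqref{eq:old} for every $N$, and it is sharper when $\log(1+N/T)$ is much larger than $T/d$. For comparison, Theorem~3.3 of~\cite{vsgr} gives a worst-case lower bound of order $\min\{T,\ d+dT/N+D+DT/\log N\}$ under the constraint $\KL\le D$, for integer $D$. When $N\ge T^2$, Theorem~\ref{thm:main} and the trivial bound $T$ match this except for the factor $\log T$ in the first term.

\subsection{Proof Outline for Theorem~\ref{thm:main}}

Given a finite family $\cG$ of binary functions and $\bx\in\cX^T$, define the \emph{cell} of $g\in\cG$ by
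\[
[g]_{\bx}:=\{g'\in\cG:\ g'(x_t)=g(x_t)\text{ for all }t\in[T]\}.
\]
The cells of $\bx$ partition $\cG$. The learner is Algorithm~\ref{alg:main}, run with $n\approx N/4$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{$\mathrm{SingleCover}$}\label{alg:main}
\KwIn{simulator for $P$; oracle $\ERM$; integer $n\ge1$; $S:=(T+1)^{3d}$}
\tcp{Phase 1: build the cover}
\For{$j\gets1$ \KwTo $3$}{
Draw $n$ trajectories, and form $\bZ^j\in\cX^n$ by keeping an independent, uniformly random coordinate of each\;
Let $\cH_j$ consist of the outputs of $\ERM$ on all realizable labelings of $\bZ^j$\;
}
Let $\cG$ be the family of votes $\Maj(h_1,h_2,h_3)$, indexed by $\cH_1\times\cH_2\times\cH_3$\;
\tcp{Phase 2: learn the prior}
Set $w_0(g)\gets1/|\cG|$ for all $g\in\cG$\;
\For{$i\gets1$ \KwTo $n$}{
Draw a new trajectory $\bX^i\sim P$\;
Set $\displaystyle w_i(g)\gets w_{i-1}(g)\Big(1+\frac{1}{nS\,w_{i-1}([g]_{\bX^i})}\Big)$ for all $g\in\cG$\;
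}
\tcp{Phase 3: weighted majority, starting from $w_n$}
\For{$t\gets1$ \KwTo $T$}{
Predict the weighted majority of the values $g(X_t)$, $g\in\cG$, breaking ties toward $0$\;
Halve the weight of every $g$ with $g(X_t)\ne Y_t$\;
}
\end{algorithm}

We write $\En_P$ and $\En_{P^\star}$ for expectations in which the real trajectory $\bX$ has law $P$ and $P^\star$, respectively. Both also average over the learner's samples. These are independent of $\bX$ and have the same law in the two cases.

\paragraph{The cover.} Phase~1 is essentially one level of the construction in~\cite{vsgr}. The additional point is that the number of cells is bounded independently of $n$.

\begin{lemma}\label{lem:cover}
Phase~1 makes at most $6n(n+1)^d$ oracle calls, $|\cG|\le(n+1)^{3d}$, and every $\bx\in\cX^T$ has at most $S$ cells. There is a $g^\star\in\cG$, determined by $f^\star$ and Phase~1, such that
\[
L:=\sum_{t=1}^T\ind\{g^\star(X_t)\ne f^\star(X_t)\}
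\qquad\text{satisfies}\qquad \En_PL\lesssim\frac{dT}{n}.
\]
\end{lemma}

\paragraph{The prior.} The next lemma replaces the hierarchy of covers. Whenever the cell of $g$ is light, the update multiplies the weight of $g$ by a large factor. That weight starts at $1/|\cG|$ and never exceeds $2$, so this cannot happen often.

\begin{lemma}\label{lem:prior}
Run Phase~2 on any fixed finite family $\cG$ in which every trajectory has at most $S$ cells. Then $w_n(\cG)\le2$, and for every $g\in\cG$,
\[
U_g:=\log\Big(1+\frac{1}{nS\,w_n([g]_{\bX})}\Big)
\qquad\text{satisfies}\qquad \En_PU_g\le\frac{\log(2|\cG|)}{n}.
\]
\end{lemma}

\paragraph{The change of measure.} We collect both errors in the variable $R:=N(U_{g^\star}+L)/T^2$. We may assume $\log N\lesssim T$, and the lemmas then give $\En_PR\lesssim d/T$. The usual analysis of weighted majority, applied to the whole cell of $g^\star$, shows that on every trajectory
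\[
\reg\lesssim d\log T+\Big(1+\frac{T}{\log(1+N/T)}\Big)\log(1+R).
\]
The theorem follows because $\En_{P^\star}\log(1+R)\le\KL+\En_PR$.

\section{Learning Against Time-Bounded Samplers}\label{sec:bounded}

Let $\cX=\{0,1\}^*$, and fix a universal machine and a time-constructible bound $p$. As in~\cite[Section~5.1]{vsgr}, a process $P^\star$ is \emph{$p$-time samplable} if there is a program that, for every $t$, given $1^t$ and $p(t)$ fair bits, outputs a sample of the first $t$ covariates within $p(t)$ steps. Let $K=K^p(P^\star)\ge1$ be the length of the shortest such program.

\begin{corollary}\label{cor:bounded}
Given a realizable ERM oracle for $\cF$, one algorithm running in time $\poly(T^d,p(T))$ achieves $\En\reg\lesssim d\log T+d\,2^{K}$ for every $p$-time samplable $P^\star$ and every $f^\star\in\cF$.
\end{corollary}

This implies the bound $d\log T+dK^22^K$ of~\cite{vsgr}. As there, the simulator runs a random program. The proof is in Appendix~\ref{app:bounded}.

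\section{Related Work}\label{sec:related}

\paragraph{Simulators and covers.} The closest work is~\cite{vsgr}, which contains the only earlier proof of~\eqref{eq:old} that we know. We take from it the model, the sampling from the averaged marginal, the use of the Majority-of-Three learner~\cite{maj3}, and the plan of aggregating a cover. Running a learner on every labeling of an unlabeled sample is also the basis of the reduction of Hopkins, Kane, Lovett and Mahajan~\cite{hklm}. Phase~3 is the algorithm of Littlestone and Warmuth~\cite{lw}. What we add is Phase~2 and the resulting single-scale analysis.

\paragraph{Iterative reweighting.} Comparing the multiplicative growth of one weight with the slow growth of the total is a classical device, used for example by Welzl~\cite{welzl} and Clarkson~\cite{clarkson}. Our update is closest to the Soft-Bayes rule of Orseau, Lattimore and Legg~\cite{softbayes}. It is an unnormalized Soft-Bayes step taken for all cells of a trajectory at once, and the telescoping argument is the standard one for such rules. The goal of making the inverse weight of every hypothesis's cell small on average is analogous to optimal design~\cite{kw}.

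\paragraph{Weighting label patterns.} In transductive online learning the covariates are known in advance, and halving over their label patterns makes $O(d\log T)$ mistakes~\cite{bkm,kk}. Phase~2 learns one prior that imitates the uniform distribution on patterns for most simulated trajectories. Wu and Szpankowski~\cite{ws} recently obtained $O(d\log T)$ bounds without a simulator by weighting patterns according to their incident subcubes. Their argument needs exchangeable covariates, whereas here the dependence is arbitrary.

\begin{thebibliography}{99}
\small

\bibitem{maj3} I.~Aden-Ali, M.~M.~H{\o}gsgaard, K.~G.~Larsen, and N.~Zhivotovskiy. Majority-of-Three: The simplest optimal learner? In \emph{COLT}, 2024. arXiv:2403.08831.

\bibitem{bkm} S.~Ben-David, E.~Kushilevitz, and Y.~Mansour. Online learning versus offline learning. \emph{Machine Learning}, 29:45--63, 1997.

\bibitem{blumer} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J.~ACM}, 36(4):929--965, 1989.

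\bibitem{clarkson} K.~L.~Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J.~ACM}, 42(2):488--499, 1995.

\bibitem{hklm} M.~Hopkins, D.~M.~Kane, S.~Lovett, and G.~Mahajan. Realizable learning is all you need. \emph{TheoretiCS}, 3, 2024. arXiv:2111.04746.

\bibitem{kk} S.~Kakade and A.~T.~Kalai. From batch to transductive online learning. In \emph{NIPS}, 2005.

\bibitem{kw} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canad.\ J.\ Math.}, 12:363--366, 1960.

\bibitem{littlestone} N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2:285--318, 1988.

\bibitem{lw} N.~Littlestone and M.~K.~Warmuth. The weighted majority algorithm. \emph{Information and Computation}, 108(2):212--261, 1994.

\bibitem{softbayes} L.~Orseau, T.~Lattimore, and S.~Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. In \emph{ALT}, 2017. arXiv:1901.02230.

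\bibitem{sauer} N.~Sauer. On the density of families of sets. \emph{J.\ Combin.\ Theory Ser.~A}, 13:145--147, 1972.

\bibitem{shelah} S.~Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. \emph{Pacific J.\ Math.}, 41:247--261, 1972.

\bibitem{vsgr} S.~Voitovych, A.~Shetty, N.~Golowich, and A.~Rakhlin. Learning with simulators: No regret in a computationally bounded world. In \emph{COLT}, PMLR 336:6533--6591, 2026. Numbering follows arXiv:2606.13576.

\bibitem{welzl} E.~Welzl. Partition trees for triangle counting and other range searching problems. In \emph{SoCG}, 1988.

\bibitem{ws} C.~Wu and W.~Szpankowski. Tight stochastic sequential covers for general VC classes with unknown i.i.d.\ features. arXiv:2611.00788, 2026.

\end{thebibliography}

\appendix

\section{Further Preliminaries}

The VC dimension of $\cF$ is the largest size of a set on which $\cF$ realizes all binary labelings. We use two published facts about classes of VC dimension $d$.

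\begin{fact}[Sauer--Shelah~\cite{sauer,shelah}]\label{fact:sauer}
On any $m$ points, $\cF$ realizes at most $\sum_{i\le d}\binom mi\le(m+1)^d$ labelings.
\end{fact}

\begin{fact}[{Majority-of-Three in expectation~\cite[Section~2]{maj3}}]\label{fact:maj}
Let $Q$ be a law on $\cX$ and let $f^\star\in\cF$. Let $h_1,h_2,h_3$ be the outputs of $\ERM$ on three independent samples from $Q^{\otimes n}$, each labeled by $f^\star$. Then
\[
\En\,Q\{x:\Maj(h_1,h_2,h_3)(x)\ne f^\star(x)\}\lesssim d/n .
\]
\end{fact}

\section{Proofs from Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:cover}}

List the realizable labelings of $\bZ^j$ one point at a time, querying both extensions of each realizable prefix. By Fact~\ref{fact:sauer}, this takes at most $2n(n+1)^d$ calls for each $j$, and $|\cH_j|\le(n+1)^d$. The values of $\Maj(h_1,h_2,h_3)$ on $\bx$ are determined by those of $h_1,h_2,h_3\in\cF$, so $\bx$ has at most $(T+1)^{3d}=S$ cells.

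Let $g^\star$ be the vote obtained when all three samples are labeled by $f^\star$. The sample points are i.i.d.\ from the average $\bar P$ of the $T$ coordinate marginals of $P$. By linearity of expectation and Fact~\ref{fact:maj}, $\En_PL=T\,\En\bar P\{g^\star\ne f^\star\}\lesssim dT/n$. \qed

\subsection{Proof of Lemma~\ref{lem:prior}}

Step $i$ adds exactly $1/(nS)$ to the weight of each cell of $\bX^i$, hence at most $1/n$ in total. Thus $w_n(\cG)\le2$, and
\begin{equation}\label{eq:telescope}
\sum_{i=1}^n\log\Big(1+\frac1{nS\,w_{i-1}([g]_{\bX^i})}\Big)=\log\frac{w_n(g)}{w_0(g)}\le\log(2|\cG|).
\end{equation}
When $\bX\sim P$, the pairs $(w_{i-1},\bX^i)$ and $(w_{i-1},\bX)$ have the same law. Moreover, $w_{i-1}\le w_n$ pointwise. So each of the $n$ summands has expectation at least $\En_PU_g$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We may assume that $\KL<\infty$ and $4\le N\le T3^T$. Indeed, for $N<4$ any learner has $\reg\le T\lesssim dT/N$. At $N=T3^T$ the claimed bound is already $O(d\log T+\KL)$, so further samples can be ignored.

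Run Algorithm~\ref{alg:main} with $n=\lfloor N/4\rfloor\ge N/8$. It draws $4n\le N$ trajectories and makes at most $6n(n+1)^d\le N^{d+2}$ oracle calls. Take $g^\star$ and $L$ from Lemma~\ref{lem:cover}, and put
\[
U:=U_{g^\star},\qquad R:=\frac{N(U+L)}{T^2},\qquad \lambda:=\log(1+N/T).
\]
Conditioning on Phase~1 fixes $\cG$ and $g^\star$, so Lemma~\ref{lem:prior} applies. As $\log(2|\cG|)\lesssim d\log N\lesssim dT$, the two lemmas give $\En_P(U+L)\lesssim dT/N$, that is,
\begin{equation}\label{eq:mean}
\En_PR\lesssim d/T .
\end{equation}

\paragraph{A bound on every trajectory.} In Phase~3 the total weight starts at no more than $2$, and each mistake multiplies it by at most $3/4$. Every member of $[g^\star]_{\bX}$ is halved exactly $L$ times. Therefore
\[
2^{-L}\,w_n([g^\star]_{\bX})\le2\,(3/4)^{\reg}.
\]
By the definitions of $U$ and $R$,
\[
\frac1{w_n([g^\star]_{\bX})}=nS\,(e^U-1)\le nS\,Ue^U\le ST^2(1+R)\,e^U .
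\]
Combine the two displays and take logarithms. Since $\log(4/3)\ge1/4$ and $\log 2\le 1$,
\begin{equation}\label{eq:path}
\tfrac14\reg\le\log(2ST^2)+\log(1+R)+(U+L).
\end{equation}
All three terms are nonnegative and $\reg\le T$, so the last term may be replaced by $\min\{T,U+L\}$. The function $v\mapsto\log(1+Nv/T^2)$ is concave and increasing, with value $0$ at $0$ and $\lambda$ at $T$. It is therefore at least $(\lambda/T)\min\{T,v\}$ for all $v\ge0$. Taking $v=U+L$ yields
\begin{equation}\label{eq:path2}
\tfrac14\reg\le\log(2ST^2)+(1+T/\lambda)\log(1+R).
\end{equation}

\paragraph{The change of measure.} Let $r:=\frac{\mathrm dP^\star}{\mathrm dP}(\bX)$. The learner's samples are independent of $\bX$, so $r$ is also the density ratio of the two joint laws. Jensen's inequality gives the Donsker--Varadhan bound
\begin{equation}\label{eq:dv}
\En_{P^\star}\log(1+R)=\KL+\En_{P^\star}\log\frac{1+R}{r}\le\KL+\log\En_P(1+R)\le\KL+\En_PR .
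\end{equation}
By \eqref{eq:mean}, \eqref{eq:path2} and \eqref{eq:dv},
\[
\En_{P^\star}\reg\lesssim d\log T+\Big(1+\frac T\lambda\Big)\Big(\KL+\frac dT\Big)
\lesssim d\log T+\frac d\lambda+\KL+\frac T\lambda\cdot\KL .
\]
Finally, $\log(1+x)\ge x/(1+x)$ gives $d/\lambda\le d+dT/N$. \qed

\paragraph{Remark.} Fact~\ref{fact:maj} serves only to save a logarithm when $N<T$. For $N\ge T$ one can take $\cG=\cH_1$ and use the classical expected error bound $O(d\log(n+1)/n)$ for a single ERM~\cite{blumer}. Then \eqref{eq:mean} becomes $\En_PR\lesssim(d\log N)/T$. Its contribution to the regret is of order $(d\log N)/T+(d\log N)/\lambda$. This is $O(d\log T)$, because $\log N\lesssim T$, $\log N\le\log T+\lambda$ and $\lambda\ge\log2$.

\section{Proof from Section~\ref{sec:bounded}}\label{app:bounded}

\begin{proof}[Proof of Corollary~\ref{cor:bounded}]
Let $m$ be the power of two in $[T,2T)$. The simulator $P$ picks $k\in[m]$ uniformly, picks a uniform program of length $k$, and runs it for $p(T)$ steps on $1^T$ and $p(T)$ fair bits. It returns the output if this encodes $T$ covariates, and a fixed trajectory otherwise.

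If $K>T$, the claimed bound exceeds $T$ and there is nothing to prove. Otherwise the simulator picks a shortest program for $P^\star$ with probability at least $1/\rho$, where $\rho:=2T\,2^K$. Hence $P^\star\le\rho P$ on $\cX^T$. Run the algorithm with $N=T^2$, so that $R=U+L$. By \eqref{eq:path} and \eqref{eq:mean},
\[
\En_{P^\star}\reg\lesssim d\log T+\En_{P^\star}R\le d\log T+\rho\,\En_PR\lesssim d\log T+d\,2^K .
\]

Sampling takes time $\poly(T,p(T))$. Since $|\cG|\le T^{6d}$, the rest takes $\poly(T^d)$ oracle calls, evaluations and arithmetic operations. To keep the numbers short, round every weight up to a multiple of $1/(n|\cG|)$ after each step of Phase~2. The weights still increase, the equality in \eqref{eq:telescope} becomes ``$\le$'', and the total weight is at most $3$ instead of $2$. Only absolute constants change, and all numbers have $\poly(T,d)$ bits.
\end{proof}

\end{document}
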